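# A Short Proof of Policy Improvement and Preservation with Latent Families

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner that shares one policy among recurring environments must improve in the present one without damaging the absent ones. Anonymous (2026) proves that an algorithm based on learned Bellman tests and policy splitting identifies every environment, bounds the loss of inactive ones, and ends with an ε-optimal policy for each, within an explicit observation budget. We give a simpler, self-contained proof for the same algorithm, assumptions, sample sizes and constants. A two-line scalar induction replaces the original analysis of operator products and their power series. The certificate that holds uniformly over step sizes is not needed at all. Neural regression is analyzed by rounding the trained network once, and all sampling dependence is removed by one coupling. The guarantees for the trained networks are proved in full.

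## 1 Introduction

When several environments share a policy, each update serves one of them and perturbs the rest. The algorithm of Anonymous (2026), which we call *the source*, tests every shared update on stored data and gives the active environment a private copy when the test fails. The source's Theorem 1 is an end-to-end guarantee for this procedure, and its proof draws on about thirty supporting statements. Much of that work answers three questions. *How do errors accumulate over steps of varying size? Why is a step chosen from data safe? Why may stored trajectory data be treated as fresh?*

Earlier work offers tools for these questions. Error propagation in approximate policy iteration is usually analyzed by unrolling a recursion between functions (Munos, 2003; Scherrer, 2014), and the source follows this route. With exact critics, mixture steps have a short contraction proof (Bhandari and Russo, 2021). Safe policy improvement separates the choice of a candidate from its test (Thomas et al., 2015). Appendix B gives further attribution. We know of no proof of the theorem other than the source's.

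**What this paper adds.** We prove all five conclusions of the theorem without using any result of the source as a black box.

**Contributions.**

1. **Accuracy by a scalar barrier.** We measure the value gap under each time marginal of the optimal policy. These numbers obey a scalar recursion with an explicit fixed point, and their excess over it contracts. Nothing is unrolled.
2. **Preservation from the audit alone.** The algorithm already tests its chosen step on fresh inputs, and this one test suffices. Hence the theorem holds for every rule of choosing the step.
3. **A smaller statistical argument.** One elementary tail bound serves all subroutines. One rounding step replaces the chain of regression oracle inequalities, and one coupling covers the whole run.

## 2 Problem Setup

Families $k=1,\dots,K$ are MDPs on a common standard Borel state space and finite action set. They have kernels $P_k$, rewards $|r_k|\le R_{\max}$ and discount $\gamma\in(0,1)$. Put $c=1-\gamma$ and $Q_{\max}=R_{\max}/c$. The learner sees $S$ segments with known boundaries, each generated by one unnamed family.

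For a stationary policy $\pi$, let $P_k^\pi,T_k^\pi,V_k^\pi,Q_k^\pi$ be its state kernel, Bellman operator and value functions. Let $\rho_{k,\pi}$ be its stationary state law. Define
$$\mathcal R_k^\pi=\sum_{t\ge0}(\gamma P_k^\pi)^t,\qquad d^\pi_{k,\zeta}=c\,\zeta\mathcal R_k^\pi .$$
We write $\zeta f=\int f\,d\zeta$, $\|\cdot\|_\varrho$ for the $L_2(\varrho)$ norm, and $\|\cdot\|_n$ for its empirical version on $n$ inputs. Set $\mathsf h(\zeta\mid\varrho)=\|d\zeta/d\varrho\|_\varrho$, or $+\infty$ if there is no density. For a given initial law $\xi_k$, the objective is
$$\mathrm{gap}_k=\sup_\pi\xi_kV_k^\pi-\xi_kV_k^{\pi_k^{\rm report}},$$
where $\pi_k^{\rm report}$ is the family's final policy.

Deployed policies lie in $\Pi_\alpha=\{(1-\alpha)\pi+\alpha\nu_0\}$ for a fixed exploration policy $\nu_0$. Let $\pi^*_{k,\alpha}$ be optimal in this class. A fixed diagnostic policy $\pi_{\rm id}$ has state–action kernel $P_k^{\rm id}$, operator $\mathcal T_kq=r_k+\gamma P_k^{\rm id}q$ and fixed point $Q_k^{\rm id}$.

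We use three standard facts about bounded functions:
$$V_k^\pi-V=\mathcal R_k^\pi(T_k^\pi V-V),\tag{1}$$
$$\zeta|f|\le\mathsf h(\zeta\mid\varrho)\,\|f\|_\varrho,\tag{2}$$
$$\|f-\gamma Pf\|_\mu\le(\sqrt{C_0}+\gamma\sqrt{C_1})\|f\|_\upsilon\quad\text{if }\mu\le C_0\upsilon,\ \mu P\le C_1\upsilon.\tag{3}$$
They follow from Bellman's equation, Cauchy–Schwarz, and $(Pf)^2\le P(f^2)$, respectively.

## 3 Algorithm and notation

This section and the next restate the source's setting.

**Records, modules, and anchors.** A *module* holds one policy in $\Pi_\alpha$ and serves between one and $h$ *records*. Changing a module affects no other module, and modules never merge. Record $i$ stores a diagnostic reference $q_i$, an anchor policy $\bar\pi_i$, a snapshot $\widehat V_i$ of the anchor's value, and a sealed data reserve.

**Learned functions and sampling laws.** Both subroutines train a network $f_\theta$ on a ball $\|\theta\|\le R$, where $\theta$ is the displacement from initialization. On this ball $\|\nabla f_\theta\|\le G$ and $\|\nabla^2f_\theta\|_{\rm op}\le\chi$. The constants may vary between calls. With $\psi=\nabla f_0$, Taylor's theorem gives
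$$\|\nabla f_\theta-\psi\|\le\chi R,\qquad|f_\theta-f_0-\langle\psi,\theta\rangle|\le\chi R^2/2.\tag{4}$$

*Evaluate*$(\pi,\eta)$ estimates $Q_k^\pi$ in the active family by neural TD, with target error $\eta$ under $\rho_{k,\pi}\otimes\pi$ (Appendix D.2). Its output is clipped to $[-Q_{\max},Q_{\max}]$. The reference $q_i$ is Evaluate$(\pi_{\rm id},\eta_{\rm id})$. The snapshot $\widehat V_i$ is the average of Evaluate$(\bar\pi_i,\eta_V)$ over actions drawn from $\bar\pi_i$. Write $\nu_i^{\rm id}=\rho_{i,\pi_{\rm id}}\otimes\pi_{\rm id}$ and $\upsilon_i=\rho_{i,\bar\pi_i}$.

*Fit* estimates the conditional mean $g^*$ of a label $Y$ to tolerance $u$, using a twice continuously differentiable network with $|f_\theta|\le Q_{\max}$ (Appendix D.3). It has two uses.

| Use | Input | Label $Y$ | $g^*$ | $u$ | $\Lambda$ |
|---|---|---|---|---|---|
| Routing | $(s,a)\sim\mu_k^{\rm id}$ | $r+\gamma\sum_{a'}\pi_{\rm id}(a'\mid s')q_\ell(s',a')$ | $\mathcal T_kq_\ell$ | $\Delta_0/16$ | $1$ |
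| Preservation | $s\sim\mu_i$ | $\frac{\pi(a\mid s)}{\beta_i(a\mid s)}(r+\gamma\widehat V_i(s'))$ | $T_i^\pi\widehat V_i$ | $\tau/16$ | $1/p_{\log}$ |

In the second row, $a$ is drawn from a known logger $\beta_i\ge p_{\log}>0$ with stationary law $\mu_i$. The importance weight is at most $\Lambda$ and has conditional mean one. So in both rows $|Y|\le\Lambda Q_{\max}$ and $\mathbb E[Y^2\mid\text{input}]\le\Lambda Q_{\max}^2$.

**Algorithm 1.** Fix a minimum step $\lambda_{\min}\in(0,1]$ and a quota $J$. In each segment:

1. *Route.* From one common block, fit $\widehat g_\ell$ for every stored $q_\ell$. On $n_{\rm id}$ fresh inputs compute the scores $\|q_\ell-\widehat g_\ell\|_{n_{\rm id}}$. Select a lowest-scoring record if its score is at most $\Delta_0/4$.
2. *Otherwise create a record.* Put it in the first module with room, or in a new one, and take that module's policy as its anchor. Compute its reference and snapshot. Collect a reserve of $(h-1)J$ blocks, each with disjoint fit, solve and audit portions.
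3. *Update.* In each available *own slot*, up to $J$ per record over the whole run, do the following.
   - Let $\pi$ be the module's policy and $\widehat Q=\text{Evaluate}(\pi,\eta_Q)$. Put $\pi^{\rm g}=(1-\alpha)\mathrm{Greedy}(\widehat Q)+\alpha\nu_0$ and $\pi^\lambda=(1-\lambda)\pi+\lambda\pi^{\rm g}$. If the record is alone in its module, take $\lambda=1$.
   - Otherwise every other record $i$ of the module is *protected* and spends one block. Fit $\widehat g_i^0,\widehat g_i^1$ to $T_i^{\pi^0}\widehat V_i,T_i^{\pi^1}\widehat V_i$, and put $\widehat g_i^\lambda=(1-\lambda)\widehat g_i^0+\lambda\widehat g_i^1$.
   - *Solve.* Trying $1$ first, seek $\lambda\in[\lambda_{\min},1]$ with $\|(\widehat V_i-\widehat g_i^\lambda)_+\|_{n_{\rm s}}+\tau/8\le3\tau/4$ on the solve inputs of every protected $i$.
   - *Audit.* Freeze $\lambda$, open the audit inputs, and require for every protected $i$
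   $$\|(\widehat V_i-\widehat g_i^\lambda)_+\|_{n_{\rm a}}+4Q_{\max}\sqrt{\log(2/\delta_{\rm m})/n_{\rm a}}+\tau/16\le\tau.\tag{5}$$
   - *Split* if a block is missing or either test fails: move the active record to a new module holding an exact copy of $\pi$, and take $\lambda=1$.
   - Install $\pi^\lambda$ in the active record's module. Make it that record's anchor and recompute that record's snapshot.

Targets, classes and budgets are fixed before their data are opened. Put $N_{\rm res}=K(h-1)J$. The run halts rather than exceed $K$ records, $K$ modules, or the following numbers of evaluations, fits, and monitors (routing, solve or audit):
$$N_{\rm e}=K(2J+2),\qquad N_{\rm f}=SK+2N_{\rm res},\qquad N_{\rm m}=S+2N_{\rm res}.$$
The confidence parameters are $\delta_\bullet=\delta/(5N_\bullet)$ for $\bullet\in\{\rm e,f,m\}$.

## 4 Assumptions

All conditions hold for every permitted history, at the widths and radii actually selected.

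**Assumption 1 (Separation).** For $k\ne\ell$, $\|Q_\ell^{\rm id}-\mathcal T_kQ_\ell^{\rm id}\|_{\mu_k^{\rm id}}\ge\Delta_0>0$.

For a fixed family $k$, let $\pi_j,\pi_j^{\rm g},\lambda_j,\pi_j^+$ be the incumbent, greedy endpoint, step and installed policy of own slot $j=0,\dots,J-1$. Set $\pi_J=\pi_k^{\rm report}$. Abbreviate $\pi_*=\pi^*_{k,\alpha}$, $P_*=P_k^{\pi_*}$ and $\zeta_n=\xi_kP_*^n$. Define
$$\kappa_Q(n)=\max_{j}\max_{p\in\{\pi_j,\pi_j^{\rm g},\pi_*\}}\mathsf h\big(d^{\pi_j^+}_{k,\zeta_n}\otimes p\mid\rho_{k,\pi_j}\otimes\pi_j\big),\qquad\kappa_M(n)=\max_{j:\,\pi_{j+1}\ne\pi_j^+}\mathsf h\big(d^{\pi_{j+1}}_{k,\zeta_n}\mid\mu_k\big),$$
where an empty maximum is zero.

**Assumption 2 (Sampling, coverage, and active time).**

(a) Each data collection is direct or spaced. In a *direct* collection, each portion is i.i.d. from its prescribed law, conditionally on the history before it is opened. A *spaced* collection keeps $N$ transitions of a frozen chain $\mathsf M$, discarding $g$ steps before each and after the last. The chain's invariant law $\varrho$ is the prescribed input law, and
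$$\sup_x\|\mathsf M^g(x,\cdot)-\varrho\|_{\rm TV}\le\kappa_{\rm mix}\beta_{\rm mix}^g,\qquad\beta_{\rm mix}<1.$$
Later events, including the schedule of families, depend on a collection only through its exit state and its opened portions.

(b) For all $i,k,\ell$ and every tested policy $\vartheta$,
$$\mu_i\le C_{0,i}\upsilon_i,\quad\mu_iP_i^\vartheta\le C_{1,i}\upsilon_i,\quad\mu_k^{\rm id}\le D_{0,k\ell}\nu_\ell^{\rm id},\quad\mu_k^{\rm id}P_k^{\rm id}\le D_{1,k\ell}\nu_\ell^{\rm id}.$$
Put $A_{V,i}=\sqrt{C_{0,i}}+\gamma\sqrt{C_{1,i}}$, $A_V=\max_iA_{V,i}$ and $A_{\rm id}=\max_{k,\ell}(\sqrt{D_{0,k\ell}}+\gamma\sqrt{D_{1,k\ell}})$. Supplied positive constants satisfy, for every family,
$$c\sum_{n\ge0}\gamma^n\kappa_Q(n)\le H_Q^{\rm SA},\qquad c\sum_{n\ge0}\gamma^n\kappa_M(n)\le H_M.\tag{6}$$

(c) Every family is active long enough for its prescribed collections and $J$ own slots.

**Assumption 3 (Evaluator geometry and Bellman approximation).**

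(a) Consider an evaluator call with input law $\varrho=\rho_{k,\pi}\otimes\pi$. With conditional probability at least $15/16$, a fresh initialization has three properties. It is admissible in the sense of Appendix D.2. Some $\|\theta_*\|\le R$ satisfies $Q_k^\pi=f_0+\langle\psi,\theta_*\rangle$ $\varrho$-a.e. The nonzero eigenvalues of $\Sigma=\mathbb E_\varrho\psi\psi^\top$ are at least a supplied $\lambda_{\rm cov}>0$.

(b) In every fit, including wrong-family routing fits, $\inf_\theta\|f_\theta-g^*\|\le u/3$ in $L_2$ of the input law.

## 5 Main results

The source's *Calibration G* sets $G_0=2Q_{\max}$ and
$$\begin{gathered}\alpha=\frac{c\varepsilon}{8Q_{\max}},\qquad\eta_Q=\frac{c^2\varepsilon}{12H_Q^{\rm SA}},\qquad\tau=\frac{c^2\lambda_{\min}\varepsilon}{10H_M},\qquad\eta_V=\frac{\tau}{4A_V},\\ \eta_{\rm id}=\frac{\Delta_0}{8A_{\rm id}},\qquad J=\max\Big\{1,\Big\lceil\frac{\log(4G_0/\varepsilon)}{c\lambda_{\min}}\Big\rceil\Big\}.\end{gathered}\tag{7}$$
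Its sample sizes and widths are restated in Appendices D.2–D.4, next to the lemmas that use them.

**Theorem 1 (End-to-end guarantee; Anonymous, 2026).** *Let Assumptions 1–3 hold, and let $0<\varepsilon<8Q_{\max}/c$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 under Calibration G has all of the following properties.*

(i) ***Identification.*** *All routing decisions are correct, and each encountered family has exactly one record.*

(ii) ***Anchored preservation.*** *If $\vartheta$ is installed while $i$ is protected, even after $i$ has finished its quota, then for every law $\zeta$,*
$$\zeta(V_i^{\bar\pi_i}-V_i^\vartheta)_+\le\frac{\mathsf h(d^\vartheta_{i,\zeta}\mid\mu_i)}{c}(\tau+A_{V,i}\eta_{V,i}),\tag{8}$$
*where $\eta_{V,i}=\|\widehat V_i-V_i^{\bar\pi_i}\|_{\upsilon_i}\le\eta_V$.*

(iii) ***Progress.*** *Each own slot installs a step $\lambda\ge\lambda_{\min}$. There are at most $K$ modules and $K-1$ splits.*

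(iv) ***Accuracy.*** *Each family makes $J$ own updates, and*
$$\mathrm{gap}_k\le G_0e^{-c\lambda_{\min}J}+\frac{3H_Q^{\rm SA}\eta_Q}{c^2}+\frac{H_M(\tau+A_V\eta_V)}{c^2\lambda_{\min}}+\frac{2\alpha Q_{\max}}c\le\frac{7\varepsilon}8.\tag{9}$$

(v) ***Budget.*** *The number of observations, unused reserves included, is at most*
$$N_{\rm acq}+\widetilde{\mathcal O}\Big(\frac{KJE_Q}{\eta_Q^2}+\frac{K(J+1)E_V}{\eta_V^2}+\frac{K(h-1)JQ_{\max}^2(\mathfrak C_{\rm reg}+1)}{p_{\log}\tau^2}+\frac{KE_{\rm id}A_{\rm id}^2+SQ_{\max}^2(\mathfrak C_{\rm id}+1)}{\Delta_0^2}\Big).\tag{10}$$

Here $E_Q,E_V,E_{\rm id}$ are the evaluator factors of Appendix D.2, and $\mathfrak C_{\rm reg},\mathfrak C_{\rm id}$ are the tangent entropies of Appendix D.3. The term $N_{\rm acq}$ counts observations discarded while collecting routing data and reserves. Formula (10) is the source's ledger (112)–(113).

The proof, in Appendix C, gives slightly more.

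**Corollary 2 (Arbitrary step selection).** *Theorem 1 remains true if the solve step is replaced by any rule that reads no unopened data and either proposes one $\lambda\in[\lambda_{\min},1]$ or reports failure.*

## 6 Conclusion and Limitations

The guarantee rests on accurate subroutines, one held-out test per protected record, and a scalar contraction. We have kept the source's assumptions, including its strong realization and coverage conditions. We do not treat its separate theorem on when splits are avoided. That result needs good steps to pass the tests, whereas Theorem 1 only needs harmful steps to fail.

---

# Appendix

## A Ingredients and proof ideas

Appendix D builds one event on which every evaluation, fit, routing score and audit is accurate. On that event the proof in Appendix C is deterministic.

The main step is accuracy. The sup-norm gap is not controlled, because critics are accurate only in $L_2$. The gap under the initial law alone satisfies no closed recursion, because an improvement step refers to the gap one optimal transition later. The *sequence* of gaps under $\zeta_0,\zeta_1,\dots$ does satisfy one: it is dominated by damped value iteration on the deterministic chain $0\to1\to2\to\cdots$. The fixed point of damped value iteration does not depend on the damping, so adaptive step sizes need no separate treatment.

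| Task | Source (its numbering) | This proof |
|---|---|---|
| Accumulating errors | Operator products, polynomial expansion, two coefficientwise bounds (Lemma 29, Theorem 30) | Scalar induction (Lemma 7) |
| Certifying a step | Grid over $\lambda$, uniform solve event, then audit (Theorems 22–23) | Audit only |
| Regression statistics | Finite-class oracle inequality, extension to covered classes, transfer of covers (Theorems 13 and 15, Lemma 17) | One rounding of the output (Lemma 5) |
| Dependence | First-failure lemma, reserve coupling, separate evaluator coupling (Lemma 4, Proposition 1, Appendix D.3.6) | One coupling and a union bound (Lemma 6) |

## B Related work

**Policy improvement.** Mixture updates come from Kakade and Langford (2002). Bhandari and Russo (2021) prove sup-norm contraction by $1-c\lambda$ with exact critics. Scherrer (2014) uses discounted sums of coverage coefficients along the optimal policy. Comparison with a fixed point is classical in dynamic programming (Puterman, 1994). Our step is to make that comparison on the time index $n$, after integration. The one-step inequality (11) is the source's.

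**Certification.** Testing one frozen candidate on held-out data is the device of Thomas et al. (2015). The source notes that a passed audit bounds the true residual, but builds its proof on the uniform solve event. Our routing, residual-transfer and counting arguments follow the source, as does the idea of coupling across gaps. Anisimov et al. (2026) certify retention differently, through parameter regions in finite MDPs.

**Trained networks.** Lemma 4 condenses the source's evaluator analysis, and we claim no new idea in it. It combines the projected TD argument of Bhandari et al. (2018), a range–kernel decomposition as in Ke et al. (2024), and median-distance selection as in Hsu and Sabato (2016). Lemma 5 uses the standard projected-gradient inequality (Beck and Teboulle, 2009) with the source's ridge term. It also uses the standard comparison between the variance and the mean of the excess squared loss (Györfi et al., 2002).

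## C Proofs of the main results

### C.1 Proof of Theorem 1

By Lemma 6, with probability at least $1-\delta$ the following hold for every call made while all earlier routing decisions were correct.

- Each evaluation has error at most its tolerance $\eta$. By Jensen's inequality, each snapshot then has $\eta_{V,i}\le\eta_V$.
- Each fit has error at most its tolerance $u$.
- Each routing score is within $\Delta_0/16$ of its population value.
- The first term of (5) differs from its population value by at most the second term.

We work on this event.

**(i) Identification.** Suppose routing has been correct so far and family $k$ is active. The score of record $\ell$ differs from $\|Q_\ell^{\rm id}-\mathcal T_kQ_\ell^{\rm id}\|_{\mu_k^{\rm id}}$ by at most
$$\Delta_0/16+\Delta_0/16+A_{\rm id}\eta_{\rm id}=\Delta_0/4.$$
The three terms come from the monitor, the fit, and (3) applied to $q_\ell-Q_\ell^{\rm id}$. The score is therefore at most $\Delta_0/4$ if $\ell=k$ and at least $3\Delta_0/4$ otherwise. So this decision is correct too, and (i) follows by induction.

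**(ii) Anchored preservation.** A policy $\vartheta=\pi^\lambda$ installed while $i$ is protected has passed (5). Hence $\|(\widehat V_i-\widehat g_i^\lambda)_+\|_{\mu_i}\le15\tau/16$. Since $T_i^\pi$ is affine in $\pi$, we also have $\|\widehat g_i^\lambda-T_i^\vartheta\widehat V_i\|_{\mu_i}\le\tau/16$.

Put $f=(V_i^{\bar\pi_i}-T_i^\vartheta V_i^{\bar\pi_i})_+$. The positive part is 1-Lipschitz, so these two bounds and (3) give $\|f\|_{\mu_i}\le\tau+A_{V,i}\eta_{V,i}$. By (1), $(V_i^{\bar\pi_i}-V_i^\vartheta)_+\le\mathcal R_i^\vartheta f$. Integrating against $\zeta$ and applying (2) gives (8).

**(iii) Progress.** Every branch of an own slot takes $\lambda\ge\lambda_{\min}$. Modules are nonempty disjoint sets of records, so there are at most $K$. Each split adds a module to at least one existing module, so there are at most $K-1$ splits.

A record needs two evaluations at creation and two per slot. A segment needs at most $K$ fits and one monitor for routing. A slot needs at most $2(h-1)$ fits and $2(h-1)$ monitors. Thus no cap halts the run, and Assumption 2(c) gives each family its $J$ updates.

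**(iv) Accuracy.** Fix a family and drop its index. Put $V_j=V^{\pi_j}$, $\Gamma_j=V^{\pi_*}-V_j$, and
$$\epsilon_j(s)=\sum_a(\pi_j+\pi_j^{\rm g}+\pi_*)(a\mid s)\,|\widehat Q_j-Q^{\pi_j}|(s,a),$$
where $\widehat Q_j$ is the critic of slot $j$.

At each state, $\pi_j^{\rm g}$ maximizes the action average of $\widehat Q_j$ over $\Pi_\alpha$. Also, $T^pV_j$ is the $p$-average of $Q^{\pi_j}$. Comparing $\pi_j^{\rm g}$ with $p=\pi_j$ and with $p=\pi_*$ shows that $w=T^{\pi_j^{\rm g}}V_j-V_j+\epsilon_j$ satisfies
$$w\ge0,\qquad w\ge T^{\pi_*}V_j-V_j=\Gamma_j-\gamma P_*\Gamma_j.$$
Write $\mathcal R_j=\mathcal R^{\pi_j^+}$. By (1), $V^{\pi_j^+}-V_j=\lambda_j\mathcal R_j(w-\epsilon_j)$. Since $w\ge0$, we have $\mathcal R_jw\ge w$. Therefore
$$V^{\pi_*}-V^{\pi_j^+}\le(1-\lambda_j)\Gamma_j+\lambda_j(\gamma P_*\Gamma_j+\mathcal R_j\epsilon_j).\tag{11}$$

We integrate this against $\zeta_n$. Three applications of (2) give $\zeta_n\mathcal R_j\epsilon_j\le3\eta_Q\kappa_Q(n)/c$. The next policy $\pi_{j+1}$ either equals $\pi_j^+$ or was installed while this family was protected with anchor $\pi_j^+$. This includes the reported policy $\pi_J$. So (8) gives
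$$\zeta_n(V^{\pi_j^+}-V_{j+1})\le(\tau+A_V\eta_V)\kappa_M(n)/c.$$
Now use $\zeta_nP_*=\zeta_{n+1}$ and $1\le\lambda_j/\lambda_{\min}$. The numbers $x_j(n)=\zeta_n\Gamma_j$ satisfy
$$x_{j+1}(n)\le(1-\lambda_j)x_j(n)+\lambda_j\big(b_n+\gamma x_j(n+1)\big),\tag{12}$$
where
$$b_n=\frac{3\eta_Q\kappa_Q(n)}c+\frac{(\tau+A_V\eta_V)\kappa_M(n)}{c\lambda_{\min}}.$$
Also $x_0(n)\le G_0$. Lemma 7 yields $x_J(0)\le G_0e^{-c\lambda_{\min}J}+\sum_n\gamma^nb_n$. By (6), this is at most the first three terms of (9).

For the fourth term, take any policy $\pi$ and put $\pi'=(1-\alpha)\pi+\alpha\nu_0$. Then $V^\pi-T^{\pi'}V^\pi=\alpha(V^\pi-T^{\nu_0}V^\pi)\le2\alpha Q_{\max}$. By (1),
$$V^\pi\le V^{\pi'}+2\alpha Q_{\max}/c\le V^{\pi_*}+2\alpha Q_{\max}/c.$$
This proves the first inequality of (9). Under (7) its four terms are at most $\varepsilon/4$, $\varepsilon/4$, $\varepsilon/8$ and $\varepsilon/4$.

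**(v) Budget.** The run computes at most $KJ$ critics, $K(J+1)$ snapshots and $K$ references. Each costs $\widetilde{\mathcal O}(E\eta^{-2})$ observations, gaps included. It collects at most $K(h-1)J$ reserve blocks and $S$ routing blocks. All fits on a block share its transitions, so a block and its monitors retain $\widetilde{\mathcal O}(\Lambda Q_{\max}^2(\mathfrak C+1)u^{-2})$ observations. Both unit costs are read directly from the sample sizes in Appendix D. Summing and adding $N_{\rm acq}$ gives (10). ∎

### C.2 Proof of Corollary 2

Appendix C.1 and Lemma 6 use only two properties of the proposed step. It lies in $[\lambda_{\min},1]$, and it is fixed before the audit inputs are opened. ∎

## D Supporting theoretical results

Sample sizes are taken within a constant factor of the least values allowed below. A block that is shared or collected in advance is sized for the worst permitted call. We write $\mathrm{Proj}$ for Euclidean projection onto $\{\|\theta\|\le R\}$.

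### D.1 Concentration

**Lemma 3.** *Let $x>0$.*

*(a) Let $\bar X$ be the mean of $n$ independent copies of $X$. Suppose $b,t>0$, $\mathbb EX^2\le b\,\mathbb EX$ and $t|X|\le b$. For either choice of sign, with probability at least $1-e^{-x}$,*
$$\pm(\bar X-\mathbb EX)\le t\,\mathbb EX+\frac{bx}{tn}.$$

*(b) For a fixed $|f|\le2Q_{\max}$ and $n$ i.i.d. inputs from $\mu$, with probability at least $1-2e^{-x}$,*
$$\big|\|f\|_n-\|f\|_\mu\big|\le4Q_{\max}\sqrt{x/n}.$$

*Proof.* (a) Put $s=t/b$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb Ee^{\pm sX}\le\exp((\pm s+st)\mathbb EX)$. Multiply over the copies and apply Markov's inequality.

(b) Put $X=f^2$, $b=4Q_{\max}^2$, $y=\|f\|_\mu$ and $z=\sqrt{bx/n}$. Part (a) with $t=z/\max\{y,z\}$ gives $|\|f\|_n^2-y^2|\le2z\max\{y,z\}$. If $y\ge z$, divide by $\|f\|_n+y\ge y$. If $y<z$, both norms lie in $[0,2z]$. In either case they differ by at most $2z$. ∎

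### D.2 Neural evaluation

**Network.** The evaluator is $m^{-1/2}\sum_{l=1}^m\pm\,\sigma(w_l^\top\phi(s,a))$, with fixed signs, trained hidden weights and $\|\phi\|\le1$. An initialization is *admissible* if $|f_0|\le f_{\max}$, and if $|\sigma'|\le G$ and $|\sigma''|\le L_2$ on all preactivations reachable in the ball. The gradient then has norm at most $G$. The Hessian is block diagonal, with norm at most $\chi=L_2/\sqrt m$.

**Budgets.** Put $\eta_0=\eta/5$, $\mathsf a=c\lambda_{\rm cov}$, and
$$D=R_{\max}+(1+\gamma)(f_{\max}+GR),\qquad\mathsf e=\chi R\Big(D+\frac{(1+\gamma)GR}2\Big),\qquad\mathsf z=\frac{\mathsf e}{\mathsf a}\sum_{t=1}^{T+1}\frac1t.$$
Calibration G chooses $T\ge1$ and $m$ so that
$$\max\Big\{\frac{2G^4D^2}{\mathsf a^2(T+1)},\ \frac{4G^2R\mathsf e}{\mathsf a},\ 2G^2\mathsf z^2+\frac{\chi^2R^4}2\Big\}\le\frac{\eta_0^2}{48}.\tag{13}$$
It also takes an odd $M\ge32\log(4/\delta_{\rm e})$ and $n_{\rm val}\ge32Q_{\max}^2\eta_0^{-2}\log(8M^2/\delta_{\rm e})$.

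**Routine.** Train $M$ replicas on disjoint data, with fresh initializations independent of each other and of the data. A transition is a pair $(X_t,X_t')$ of successive state–action pairs under $\pi$, with $X_t\sim\varrho=\rho_{k,\pi}\otimes\pi$. From $\theta_0=0$, each replica runs $T$ steps of
$$\theta_{t+1}=\mathrm{Proj}\Big(\theta_t-\frac{d_t\nabla f_{\theta_t}(X_t)}{\mathsf a(t+2)}\Big),\qquad d_t=f_{\theta_t}(X_t)-r_k(X_t)-\gamma f_{\theta_t}(X_t'),$$
and clips $f_{\theta_T}$. Return a replica whose median empirical distance to all $M$ replicas, on $n_{\rm val}$ fresh inputs, is least.

The routine retains $MT+n_{\rm val}$ transitions. With gap $g$ it costs $\widetilde{\mathcal O}(E\eta^{-2})$ observations, where $E$ bounds $(1+g)(G^4D^2/\mathsf a^2+Q_{\max}^2)$ over calls of the given type.

**Lemma 4.** *With i.i.d. data and Assumption 3(a), the output satisfies $\|\widehat Q-Q_k^\pi\|_\varrho\le\eta$ with probability at least $1-\delta_{\rm e}/2$.*

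*Proof.* *One replica.* Fix an initialization as in Assumption 3(a). Let $\Pi_0$ be the orthogonal projector onto $\ker\Sigma$. Then $\Pi_0\psi=0$ a.e., so we may take $\Pi_0\theta_*=0$.

Let $U_t=d_t\nabla f_{\theta_t}(X_t)$. Since $|d_t|\le D$, we have $\|U_t\|\le DG$, and (4) gives $\|U_t-d_t\psi(X_t)\|\le D\chi R\le\mathsf e$. In particular $\|\Pi_0U_t\|\le\mathsf e$. The map Proj multiplies its argument by a scalar in $[0,1]$, so summing the steps gives $\|\Pi_0\theta_t\|\le\mathsf z$ for $t\le T$.

Condition on $\theta_t$, and put $v=\theta_t-\theta_*$ and $\psi_v=\langle\psi,v\rangle$. Then $\|v\|\le2R$ and $|\psi_v|\le2GR$. By (4), $f_{\theta_t}-Q_k^\pi$ is within $\chi R^2/2$ of $\psi_v$ a.e. Subtracting Bellman's equation for $Q_k^\pi$ from $d_t$ gives
$$\begin{aligned}\mathbb E\langle U_t,v\rangle&\ge\mathbb E[d_t\psi_v(X_t)]-2D\chi R^2\\&\ge\mathbb E[\psi_v(X_t)^2-\gamma\psi_v(X_t)\psi_v(X_t')]-2R\mathsf e\\&\ge c\,v^\top\Sigma v-2R\mathsf e\ \ge\ \mathsf a(\|v\|^2-C),\end{aligned}$$
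where $C=\mathsf z^2+2R\mathsf e/\mathsf a$. The third inequality is Cauchy–Schwarz, since $X_t$ and $X_t'$ both have law $\varrho$.

Projection does not increase the distance to $\theta_*$. Hence $y_t=\mathbb E\|\theta_t-\theta_*\|^2-C$ obeys
$$y_{t+1}\le\frac t{t+2}\,y_t+\frac{D^2G^2}{\mathsf a^2(t+2)^2}.$$
By induction, $y_t\le D^2G^2/(\mathsf a^2(t+1))$ for $t\ge1$. Then (4) and (13) give
$$\mathbb E\|f_{\theta_T}-Q_k^\pi\|_\varrho^2\le2G^2(y_T+C)+\chi^2R^4/2\le\eta_0^2/16.$$
Clipping cannot increase the error. Call a replica *good* if its error is at most $\eta_0$. Markov's inequality and the $1/16$ chance of a bad initialization show that a replica is good with probability at least $7/8$.

*Selection.* Apply Lemma 3(a) with $b=t=1$ to the indicator that a replica is not good. Outside probability $\delta_{\rm e}/4$, the fraction of such replicas is at most $1/4+1/32<1/2$. By Lemma 3(b) with $x=\log(8M^2/\delta_{\rm e})$, outside a further $\delta_{\rm e}/4$ all pairwise distances are estimated within $\eta_0$.

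A good replica then has median distance at most $3\eta_0$, and so does the selected one. Two majorities intersect, so the selected replica is within empirical distance $3\eta_0$ of a good one. Its error is at most $3\eta_0+\eta_0+\eta_0=\eta$. ∎

### D.3 Bellman regression

**Routine.** Let $\widehat{\mathcal L}(f)$ be the mean squared error of $f$ on $n$ labeled inputs. Put $\omega=8\Lambda Q_{\max}\chi$ and $L=2G^2+3\omega/2$. From $\theta_0=0$, take $T$ projected gradient steps of size $1/L$ on
$$F(\theta)=\widehat{\mathcal L}(f_\theta)+\omega\|\theta\|^2/2.$$
Return $\widehat g=f_{\widehat\theta}$, where $\widehat\theta$ is the average of $\theta_1,\dots,\theta_T$.

**Budgets.** Let $\mathcal N$ be a smallest subset of the ball whose tangent functions $f_0+\langle\psi,\theta\rangle$ approximate all tangent functions of the ball within $Q_{\max}/n$ in sup norm. The tangent entropy $\mathfrak C$ is a bound on $\log|\mathcal N|$. With $x=\log(2|\mathcal N|/\delta_{\rm f})$, Calibration G requires
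$$n\ge\frac{6\Lambda Q_{\max}^2(48x+40)}{u^2},\qquad\chi R^2\le\frac{u^2}{144\Lambda Q_{\max}},\qquad T\ge\frac{6LR^2}{u^2}.\tag{14}$$

**Lemma 5.** *With i.i.d. data and Assumption 3(b), $\|\widehat g-g^*\|\le u$ in $L_2$ of the input law with probability at least $1-\delta_{\rm f}$.*

*Proof.* By compactness, some $f^\circ=f_{\theta^\circ}$ minimizes $\mathcal E(f)=\|f-g^*\|^2$ over the class. We have $\mathcal E(f^\circ)\le u^2/9$.

*Optimization.* The Hessian of $(f_\theta-Y)^2$ is $2\nabla f_\theta\nabla f_\theta^\top$ plus a matrix of norm at most $4\Lambda Q_{\max}\chi=\omega/2$. So $F$ is convex and $L$-smooth on the ball. These two properties, followed by the optimality condition of the projection, give
$$\begin{aligned}F(\theta_{t+1})-F(\theta^\circ)&\le\langle\nabla F(\theta_t),\theta_{t+1}-\theta^\circ\rangle+\tfrac L2\|\theta_{t+1}-\theta_t\|^2\\&\le L\langle\theta_t-\theta_{t+1},\theta_{t+1}-\theta^\circ\rangle+\tfrac L2\|\theta_{t+1}-\theta_t\|^2\\&=\tfrac L2\big(\|\theta_t-\theta^\circ\|^2-\|\theta_{t+1}-\theta^\circ\|^2\big).\end{aligned}$$
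Averaging over $t$ and using convexity, we obtain
$$\widehat{\mathcal L}(\widehat g)-\widehat{\mathcal L}(f^\circ)\le\omega R^2/2+LR^2/(2T).\tag{15}$$

*Rounding.* By (4), some $\widetilde f=f_\theta$ with $\theta\in\mathcal N$ is uniformly within $\varsigma=Q_{\max}/n+\chi R^2$ of $\widehat g$. Replacing $\widehat g$ by $\widetilde f$ changes each of $\widehat{\mathcal L}$ and $\mathcal E$ by at most $4\Lambda Q_{\max}\varsigma$.

*Concentration.* Fix $f$ in the class. The excess loss
$$X=(f-Y)^2-(g^*-Y)^2=(f-g^*)(f+g^*-2Y)$$
has mean $\mathcal E(f)$ and satisfies $|X|\le8\Lambda Q_{\max}^2$. Given the input, its last factor has second moment
$$f^2-2fg^*-3(g^*)^2+4\mathbb E[Y^2\mid\text{input}]\le2f^2+4\Lambda Q_{\max}^2\le6\Lambda Q_{\max}^2.$$
So Lemma 3(a) applies with $b=6\Lambda Q_{\max}^2$ and $t=1/2$. Use its lower tail for the networks indexed by $\mathcal N$ and its upper tail for $f^\circ$. With probability at least $1-\delta_{\rm f}$,
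$$\tfrac12\mathcal E(\widetilde f)-\tfrac32\mathcal E(f^\circ)\le\widehat{\mathcal L}(\widetilde f)-\widehat{\mathcal L}(f^\circ)+24\Lambda Q_{\max}^2x/n.$$
Undoing the rounding and inserting (15) gives
$$\mathcal E(\widehat g)\le3\mathcal E(f^\circ)+\frac{\Lambda Q_{\max}^2(48x+12)}n+20\Lambda Q_{\max}\chi R^2+\frac{LR^2}T.\tag{16}$$
The first term is at most $u^2/3$. By (14), each of the others is at most $u^2/6$. ∎

Bound (16) is termwise at most the source's bound (52). Any smaller fit radius certified by that bound may therefore replace $\tau/16$ in (5), with the same proof of (ii).

### D.4 One simultaneous event

Calibration G uses the monitor sizes
$$n_{\rm id}\ge\frac{2^{12}Q_{\max}^2}{\Delta_0^2}\log\frac{2K}{\delta_{\rm m}},\quad n_{\rm a}\ge\frac{2^{12}Q_{\max}^2}{\tau^2}\log\frac2{\delta_{\rm m}},\quad n_{\rm s}\ge\frac{2^{14}Q_{\max}^2}{\tau^2}\log\frac{2\lceil64Q_{\max}/\tau\rceil+2}{\delta_{\rm m}}.$$
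The last matters here only for (10). Gaps are chosen so that $(N+1)\kappa_{\rm mix}\beta_{\rm mix}^g$ is at most $\delta_{\rm e}/2$ for an evaluator collection, and at most $\delta/(5l(l+1))$ for the $l$-th other collection.

Say that an evaluation, fit, routing monitor or audit *fails* if Assumption 3 holds for it (vacuously for a monitor) but its guarantee listed in Appendix C.1 does not. As long as routing is correct, records correspond to families and Assumption 3 applies to every call.

**Lemma 6.** *With probability at least $1-4\delta/5$, no call fails.*

*Proof.* Define an *ideal run* by replacing the state at the end of every gap with a fresh draw from the collector's invariant law. In this run, the retained transitions of a spaced collection are i.i.d. and independent of its exit state. Nothing depends on them until they are opened, so we may postpone drawing them until then. Thus every portion, direct or spaced, is i.i.d. given the history before it is opened. This history includes the true family labels so far.

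Condition on that history. An evaluation fails with probability at most $\delta_{\rm e}/2$ by Lemma 4, and a fit with probability at most $\delta_{\rm f}$ by Lemma 5. A routing monitor measures at most $K$ functions that are already fixed, and an audit measures one. By Lemma 3(b), each fails with probability at most $\delta_{\rm m}$. The caps hold on every history, so the ideal run has a failure with probability at most
$$N_{\rm e}\delta_{\rm e}/2+N_{\rm f}\delta_{\rm f}+N_{\rm m}\delta_{\rm m}=\delta/2.$$

Two laws on a standard Borel space can be coupled to disagree with probability equal to their total variation distance. Use such a coupling at the end of each gap, and common randomness elsewhere, for as long as the real and ideal runs agree. Given agreement at the start of a collection, they separate during it with probability at most $(N+1)\kappa_{\rm mix}\beta_{\rm mix}^g$. The probability that they ever separate is therefore at most
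$$N_{\rm e}\frac{\delta_{\rm e}}2+\sum_{l\ge1}\frac{\delta}{5l(l+1)}=\frac{3\delta}{10}.$$
Adding the two bounds proves the lemma. ∎

The source also allows the regressors' output and derivative bounds to be violated with total probability $\delta/5$. The unused $\delta/5$ covers that case: include those bounds among the hypotheses in the definition of failure, and add this probability.

### D.5 The scalar barrier

**Lemma 7.** *Let $\lambda_j\in[0,1]$, and let $b_n\ge0$ with $\sum_n\gamma^nb_n<\infty$. Suppose real numbers $x_j(n)$ satisfy $x_0(n)\le G_0$ and (12) for all $n\ge0$ and $0\le j<J$. Then*
$$x_J(0)\le G_0\prod_{j<J}(1-c\lambda_j)+\sum_{n\ge0}\gamma^nb_n.$$

*Proof.* Put $B_n=\sum_{t\ge0}\gamma^tb_{n+t}$, which is finite and satisfies $B_n=b_n+\gamma B_{n+1}$. If $x_j(n)\le B_n+W$ for all $n$, then (12) gives
$$x_{j+1}(n)\le(1-\lambda_j)(B_n+W)+\lambda_j(B_n+\gamma W)=B_n+(1-c\lambda_j)W$$
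for all $n$. Start from $W=G_0$ and induct on $j$. ∎
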